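# Universal Approximation of Hidden Multiple Nonlinear Operators by Fixed Weight Neural Networks

Claude

*Autonomous unpublished manuscript*

Back and Chen proved that one network with fixed weights can approximate a compact family of nonlinear operators, provided that a gating input tells it which operator is active. We remove this proviso. If the gate is driven by a recurrent layer that sees only past inputs and outputs, the same network approximates a hidden, switching operator for all time and under arbitrary inputs, with a bounded number of exceptional steps per switch. For any prescribed number of switches, the worst-case number of exceptions can be made exactly the least that any deterministic causal rule can achieve. This holds for every continuous nonpolynomial activation function, and it survives small persistent noise.

## 1 Introduction

Universal approximation by neural networks has been established for functions (see for example Leshno, Lin, Pinkus & Schocken 1993), for operators (Chen & Chen 1995) and for families of operators (Back & Chen 2002). The last result has since been extended to several function inputs (Jin, Meng & Lu 2022) and to measurable families (Weihs, Sun, Zhang & Schaeffer 2025). Near-optimal rates are known for Lipschitz families (Weihs & Schaeffer 2026). In all of these theorems on families, the variable that selects the operator is an input of the network. The simulations that motivated the theory have no such input. In them, a recurrent network with fixed weights infers the active system from its behaviour (Feldkamp, Puskorius & Moore 1997, Younger, Conwell & Cotter 1999, Hochreiter, Younger & Conwell 2001).

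Related work on an unknown selector appears under the names *fixed-weight learning* and *in-context learning*. Cotter & Conwell (1990) observed that the dynamics of a learning rule can be embedded in a fixed weight network. Tyukin, Prokhorov & van Leeuwen (2008) proved that such networks can identify a signal from finitely many families with one constant unknown parameter each. They assume a condition of persistent excitation, and accuracy is guaranteed on a time interval of prescribed finite length. Chiu, Nambiar, Syed, Siegel & Braga-Neto (2025) proved universality for every compact family of operators. In their theorem the operator does not change, and the examples must form a fine, balanced net of the whole input set. The best possible number of errors under arbitrary inputs has been studied in online learning theory (Littlestone 1988, Attias, Hanneke, Kalavasis, Karbasi & Velegkas 2023), as have switching targets (Herbster & Warmuth 1998). The standard optimal rules of that theory are discontinuous, use exact data, and keep track of the whole set of consistent hypotheses.

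In this paper we show that nothing is lost when such rules are replaced by a finite network with fixed weights. We assume only continuity and compactness. The time horizon is infinite, the operator may switch at unknown times, and no excitation or coverage condition is imposed on the inputs. The theorem of Back and Chen is the case in which nothing is hidden. The next section gives the theorem, its consequences and two examples.

## 2 Universal Approximation of Hidden Multiple Nonlinear Operators

### 2.1 Operator and Multiple Operator Approximation

Let $K_1,K_3$ be compact metric spaces, and let $K_2\subseteq\mathbb R^n$, $V\subseteq C(K_1)$ and $Z\subseteq C(K_3)$ be compact. All these sets are nonempty, and $\|\cdot\|$ always denotes a supremum norm. Put $X=V\times Z$ and write $x=(u,z)$. A bold letter such as $\mathbf u$ denotes the vector of values of $u$ at finitely many fixed sample points.

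Let $g$ be bounded, continuous and nonpolynomial. The theorem of Back & Chen (2002), read with joint continuity in $(u,z)$, says that for every continuous $G:X\to C(K_2)$ the function $G(u,z)(y)$ is a uniform limit of networks

$$\sum_{k=1}^{N}c_k\,g(\varphi_k\cdot\mathbf z+\rho_k)\,g(\xi_k\cdot\mathbf u+\theta_k)\,g(\omega_k\cdot y+\varsigma_k).\tag{1}$$

We have merged their three summation indices into one. The first factor is the gate. Without it, (1) is the operator network of Chen & Chen (1995).

We keep this architecture and let the gate also read a state $q_t\in\mathbb R^d$. At time $t$ the network receives $x_t=(u_t,z_t)$ and produces

$$\hat v_t(y)=\sum_{k=1}^{N}c_k\,g\big(\varphi_k\cdot(\mathbf z_t,q_t)+\rho_k\big)\,g(\xi_k\cdot\mathbf u_t+\theta_k)\,g(\omega_k\cdot y+\varsigma_k).\tag{2}$$

It then receives samples of the true output $v_t\in C(K_2)$, and one hidden layer updates the state:

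$$q_{t+1}=B_2\,g\big(B_1(q_t,\mathbf u_t,\mathbf z_t,\mathbf v_t)+B_0\big).\tag{3}$$

Here $B_1,B_2$ are matrices, $B_0$ is a vector, and $g$ acts on each coordinate. The weights, the sample points and $q_1$ are fixed. For $d=0$ we recover (1).

The only result on neural networks that we use is due to Leshno et al. (1993): *if $g$ is continuous and not a polynomial, then linear combinations of the functions $g(\omega\cdot y+\varsigma)$ are dense in $C(K)$ for every compact subset $K$ of a Euclidean space.*

**Lemma 1** *Let $g$ be continuous and nonpolynomial, and let $Q\subseteq\mathbb R^d$ and $Y\subseteq C(K_2)$ be compact. The right-hand sides of (2) are dense in $C(Q\times X\times K_2)$, and those of (3) are dense in $C(Q\times X\times Y;\mathbb R^d)$.*

**Proof.** By the Stone–Weierstrass theorem, polynomials in the Euclidean coordinates and in finitely many point values of the function arguments are dense. For (3), apply the result of Leshno et al. to these polynomials. For (2), split each monomial into factors depending on $(\mathbf z,q)$, on $\mathbf u$ and on $y$, apply the result to each factor, and multiply out. □

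### 2.2 Hidden Multiple Operator Approximation

Let $W$ be a nonempty compact metric space of hidden selectors, and let $(x,w)\mapsto G_w(x)$ be a continuous map from $X\times W$ to $C(K_2)$. Its range $Y$ is compact.

A *run* is an arbitrary sequence $(x_t,w_t)_{t\ge1}$ in $X\times W$. Its outputs are $v_t=G_{w_t}(x_t)$, and a *switch* is an index $t$ with $w_{t+1}\ne w_t$. A *predictor* $A$ is any deterministic rule that assigns $\hat v_t\in C(K_2)$ to $(x_1,v_1,\dots,x_{t-1},v_{t-1},x_t)$. It may be discontinuous, use unlimited memory, and read all functions exactly. Every network (2)–(3) is a predictor.

Fix $\epsilon>0$. An *error* is a time $t$ with $\|\hat v_t-v_t\|\ge\epsilon$. Let $E_s(A)$ be the supremum of the number of errors of $A$ over all runs with at most $s$ switches, and put $E_s^*=\min_AE_s(A)$. We shall see in Theorem 2 that $E_s^*$ is always finite.

**Theorem 1** *Suppose that $g$ is continuous and nonpolynomial, and that $X$, $W$ and $G$ are as above. Let $\epsilon>0$, let $r\ge0$ be an integer, and let $A$ be any predictor with $E_r(A)<\infty$. Then there is a network $\mathcal N$ of the form (2)–(3) such that*

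$$E_s(\mathcal N)\le E_s(A)\qquad\text{for all }s\le r.\tag{4}$$

*More generally, for all integers $k\ge0$ and $0\le j\le r$,*

$$E_{k(r+1)+j}(\mathcal N)\le k\big(E_r(A)+1\big)+E_j(A).\tag{5}$$

*There is also $\nu\in(0,\epsilon)$ such that these bounds hold for the number of times with $\|\hat v_t-v_t\|\ge\epsilon-\nu$, even if every weight, sample and state coordinate is disturbed by at most $\nu$ at every step. If $E_r(A)=0$, one can take $d=0$.*

If $W$ is a single point, the predictor that evaluates $G$ makes no errors, and the last sentence gives the theorem of Back and Chen. In general one cannot obtain $\mathcal N$ by applying Lemma 1 to $A$. The rule $A$ need not be continuous, and approximation errors in a recurrence may accumulate. We therefore construct a different rule, using only the numbers $E_j(A)$.

**Proof.** Write $b_j=E_j(A)$, so that $b_0\le\dots\le b_r$, and put $L=b_r+1$.

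Suppose first that $b_r=0$. The first prediction of $A$ on input $x$ is at distance less than $\epsilon$ from every $G_w(x)$. By compactness, $\max_{x,w,w'}\|G_w(x)-G_{w'}(x)\|<2\epsilon$. The continuous function $\frac12\big(\max_wG_w(x)(y)+\min_wG_w(x)(y)\big)$ is therefore within some $\epsilon'<\epsilon$ of every $G_w(x)(y)$. Lemma 1 with $d=0$ gives a network (1) that is within some $\epsilon''<\epsilon$ of every $G_w$. By uniform continuity it tolerates small disturbances. From now on we assume $L\ge2$.

*Step 1. A margin.* A *record* is a finite sequence $h=((x_1,v_1),\dots,(x_t,v_t))$ in $X\times Y$, and $|h|=t$ is its length. Define

$$F_j(h)=\min\Big\{\max_{\tau\le t}\|v_\tau-G_{w_\tau}(x_\tau)\|:\ (w_1,\dots,w_t)\in W^t\text{ has at most }j\text{ switches}\Big\},$$

with $F_j=0$ on the empty record. The minimum is over a compact set, and $F_j$ is continuous on records of a given length.

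We use the following version of the mistake trees of Littlestone (1988). A *$\delta$-tree* is a finite rooted tree in which each internal node carries an input $x\in X$ and has two outgoing edges, carrying outputs $v,v'\in Y$ with $\|v-v'\|\ge2\delta$. A leaf is identified with the record read along the path to it. The tree with a single node is allowed.

We claim that there are $\delta\in(0,\epsilon)$ and $\kappa\in(0,1/(L+1)]$ such that every $\delta$-tree of depth at most $L$ has a leaf $h$ with

$$F_j(h)\ge(L+1)\kappa\quad\text{for all }j\le r\text{ such that }b_j<|h|.\tag{6}$$

Otherwise, take counterexamples with $\delta\to\epsilon$ and $\kappa\to0$. Along a subsequence the trees have the same shape, each leaf violates (6) with a fixed $j$, and all labels converge. The limit is an $\epsilon$-tree in which every leaf $h$ has some $j\le r$ with $b_j<|h|$ and $F_j(h)=0$. Run $A$ down this tree, always following an edge whose label is at distance at least $\epsilon$ from the prediction. On reaching a leaf $h$, the rule $A$ has made $|h|>b_j$ errors on the beginning of a run with at most $j$ switches. This contradiction proves the claim.

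*Step 2. A finite memory.* Choose $w^1,\dots,w^J\in W$ so that every $w\in W$ satisfies $\max_x\|G_w(x)-G_{w^i}(x)\|<\kappa$ for some $i$. Put

$$e_i(x,v)=\min\{1,\|v-G_{w^i}(x)\|\}.$$

On $I=\{0,\dots,r\}\times\{1,\dots,J\}$ define a partial order by $(j',i')\preceq(j,i)$ if $j'<j$ or $(j',i')=(j,i)$. For $a\in[0,1]^I$ let

$$(U_{x,v}a)_{ji}=\min_{(j',i')\preceq(j,i)}\max\{a_{j'i'},\,e_{i'}(x,v)\},\qquad \mu_j(a)=\min_ia_{ji}.\tag{7}$$

This is the usual dynamic programming recursion over switching sequences, with a maximum in place of a sum. The map $U_{x,v}$ is 1-Lipschitz and nondecreasing for the coordinatewise order. Let $U_h$ be the composition of these maps along a record $h$.

Iterating (7) shows that $\mu_j(U_h0)$ is the minimum of $\max_\tau e_{i_\tau}(x_\tau,v_\tau)$ over the sequences $(i_\tau)$ with at most $j$ switches. Hence

$$\mu_j(U_h0)\ge\min\{1,F_j(h)\},\qquad\text{and}\qquad F_j(h)=0\ \Longrightarrow\ \mu_j(U_h0)<\kappa.\tag{8}$$

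Call $a$ *ordered* if $a_{ji}\le a_{j'i'}$ whenever $(j',i')\preceq(j,i)$. The zero vector is ordered. So is $\min\{U_{x,v}a,\chi\}$, for every $a$ and every scalar $\chi\in[0,1]$. If $a$ is ordered, then $U_{x,v}a\ge a$.

*Step 3. A continuous prediction rule.* For $0\le m\le L$ put $\kappa_m=(L+1-m)\kappa$ and

$$R_m(a)=\min\{\mu_j(a):j\le r,\ b_j<m\},$$

where an empty minimum equals 1. Define

$$D_m(a)=\inf_{\mathcal T}\ \max_{h\text{ a leaf of }\mathcal T}R_{m+|h|}(U_ha),$$

the infimum being over all $\delta$-trees $\mathcal T$ of depth at most $L-m$. Each $D_m$ is nondecreasing and 1-Lipschitz. The tree with one node gives $D_m\le R_m$. From (6) and (8) we have $D_0(a)\ge D_0(0)\ge\kappa_0$. Joining two trees under a new root gives

$$D_m(a)\le\max\{D_{m+1}(U_{x,v}a),\,D_{m+1}(U_{x,v'}a)\}\quad\text{if }m<L\text{ and }\|v-v'\|\ge2\delta.\tag{9}$$

The *level* of $a$ is $\ell(a)=\max\{m\le L:D_m(a)\ge\kappa_m\}$. It is nondecreasing in $a$. Since $D_m\le\mu_j$ for $m>b_j$, and $\kappa_m\ge\kappa$,

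$$\mu_j(a)<\kappa\ \Longrightarrow\ \ell(a)\le b_j.\tag{10}$$

Consider the observations that fail to raise a level below $L$,

$$\Sigma=\{(a,x,v)\in[0,1]^I\times X\times Y:\ \ell(U_{x,v}a)\le\ell(a)<L\},$$

and the continuous pseudometric

$$\operatorname{dist}\big((a,x),(a',x')\big)=\max\Big\{\|a-a'\|,\ \max_i\|G_{w^i}(x)-G_{w^i}(x')\|\Big\}.$$

The spacing of the thresholds $\kappa_m$ gives the following property:

$$(a,x,v),(a',x',v')\in\Sigma,\quad\operatorname{dist}\big((a,x),(a',x')\big)\le\kappa\quad\Longrightarrow\quad\|v-v'\|<2\delta.\tag{11}$$

To prove it, assume by symmetry that $m=\ell(a)\ge\ell(a')$. Then $m<L$, and both $D_{m+1}(U_{x,v}a)$ and $D_{m+1}(U_{x',v'}a')$ are less than $\kappa_{m+1}$. By (7), $\|U_{x,v'}a-U_{x',v'}a'\|\le\kappa$, so $D_{m+1}(U_{x,v'}a)<\kappa_{m+1}+\kappa=\kappa_m$. The maximum in (9) is thus less than $\kappa_m\le D_m(a)$, which forces $\|v-v'\|<2\delta$.

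We now use the extension formula of McShane (1934). Let $\Lambda=\operatorname{diam}(Y)/\kappa$ and

$$\Phi(a,x)(y)=\sup_{(a',x',v')\in\Sigma}\Big[v'(y)-\Lambda\operatorname{dist}\big((a,x),(a',x')\big)\Big]-\delta,$$

with $\Phi=0$ if $\Sigma$ is empty. Since $Y$ is bounded and equicontinuous, $\Phi$ takes values in $C(K_2)$. It is $\Lambda$-Lipschitz for $\operatorname{dist}$.

Let $(a,x,v)\in\Sigma$. The supremum is at least $v(y)$. Terms with $\operatorname{dist}\le\kappa$ are at most $v(y)+2\delta$ by (11), and the other terms are at most $v(y)$ by the choice of $\Lambda$. Thus $\|v-\Phi(a,x)\|\le\delta$ on $\Sigma$. Equivalently, for $v\in Y$,

$$\ell(a)<L,\quad\|v-\Phi(a,x)\|>\delta\quad\Longrightarrow\quad\ell(U_{x,v}a)\ge\ell(a)+1.\tag{12}$$

*Step 4. The network.* The state consists of a memory $\tilde a_t$ and a counter $p_t$, kept modulo $L$, which decides when to erase the memory. Both are protected from noise by a staircase function. Restoring discrete values in this way is a standard device in the simulation of automata (Branicky 1995, Omlin & Giles 1996), and an error-driven rotation appears in Tyukin et al. (2008). Here the data range over a continuum and may hold the state between two stairs indefinitely. Steps 5 and 6 allow for this.

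Let $\sigma:\mathbb R\to\mathbb R$ be the continuous function that equals $k$ on $[k-0.4,k+0.4]$ for each integer $k$ and is affine in between. Put $\gamma=(\epsilon-\delta)/5$. Choose $\eta$, the reciprocal of a positive integer, with $\Lambda\eta\le\gamma$, and put $\psi(a)=\eta\,\sigma(a/\eta)$ coordinatewise. Choose continuous functions $\alpha,\beta,\lambda:\mathbb R\to[0,1]$ as follows:

- $\beta=0$ on $(-\infty,\delta+\gamma]$ and $\beta=1$ on $[\delta+2\gamma,\infty)$;
- $\lambda=0$ on $(-\infty,\delta+2\gamma]$ and $\lambda=1$ on $[\delta+3\gamma,\infty)$;
- $\alpha$ has period $L$, equals 1 on $[-1.6,-0.9]$, and vanishes outside $(-1.9,-0.6)+L\mathbb Z$.

Write

$$\Delta_t=\|v_t-\Phi(\psi(\tilde a_t),x_t)\|,\qquad\chi_t=1-\alpha(p_t)\beta(\Delta_t).$$

We require $\|\tilde a_1\|\le0.4\eta$, $|p_1|\le0.1$, and, for all $t$,

$$\big\|\tilde a_{t+1}-\min\{U_{x_t,v_t}\psi(\tilde a_t),\chi_t\}\big\|\le0.4\eta,\tag{13}$$

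$$|p_{t+1}-\sigma(p_t)-\lambda(\Delta_t)|\le0.1,\tag{14}$$

$$\|\hat v_t-\Phi(\psi(\tilde a_t),x_t)\|\le\gamma.\tag{15}$$

To obtain such a network, take $d=(r+1)J+2$. Let $Q$ be the product of the cube $[-0.4\eta,1+0.4\eta]^I$ and the closed planar annulus with radii $1/2$ and $3/2$. The cube holds $\tilde a$, and $\psi$ maps it into $[0,1]^I$. A point of the annulus with polar angle $2\pi p/L$ represents $p$ modulo $L$. The initial state has $\tilde a=0$ and planar component $(1,0)$.

Consider the exact update, in which the left sides of (13) and (14) vanish and the new planar point lies on the unit circle. Since $\sigma(p+L)=\sigma(p)+L$ and $\alpha$ is periodic, this is a well-defined continuous map on $Q\times X\times Y$. Its range lies in a compact subset of the interior of $Q$. Approximate this map by (3), and $\Phi(\psi(\tilde a),x)(y)$ by (2), using Lemma 1.

If the approximations are close enough, the state stays in $Q$, and (13)–(15) hold with room to spare for suitable real representatives $p_t$, chosen successively. The right sides of (2) and (3) are uniformly continuous on bounded sets of weights, samples and states. Hence there is $\nu\in(0,\gamma]$ for which the disturbed network also satisfies all the requirements. The rest of the proof uses only these requirements.

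*Step 5. The memory does not drift.* Define an exact memory by $a_1=0$ and $a_{t+1}=\min\{U_{x_t,v_t}a_t,\chi_t\}$, with the same numbers $\chi_t$ as above. Let $\lfloor\cdot\rfloor_\eta$ and $\lceil\cdot\rceil_\eta$ denote rounding down and up to $\eta\mathbb Z$. We claim that

$$\lfloor a_t\rfloor_\eta\le\psi(\tilde a_t)\le\lceil a_t\rceil_\eta\quad\text{for all }t.\tag{16}$$

This is clear for $t=1$. The update is built from minima and maxima of the coordinates of $a$, the numbers $e_i(x_t,v_t)$ and $\chi_t$. Both roundings commute with minima and maxima. So (16) at time $t$ gives

$$\lfloor a_{t+1}\rfloor_\eta\le\min\{U_{x_t,v_t}\psi(\tilde a_t),\chi_t\}\le\lceil a_{t+1}\rceil_\eta.$$

The function $\psi$ is nondecreasing and sends each number within $0.4\eta$ of a grid point to that point. Thus (13) gives (16) at time $t+1$.

Call $t$ an *alarm* if $\beta(\Delta_t)>0$. By (16), at an alarm

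$$\|v_t-\Phi(a_t,x_t)\|\ge\Delta_t-\Lambda\eta>\delta.$$

We deduce the following fact.

(∗) *Let $0\le t'\le t''\le T$ and $j\le r$. Suppose that $a_{t'+1}=0$, and that $\chi_t=1$ for $t''<t<T$. If $(t'',T]$ contains more than $b_j$ alarms, then $w_{t'+1},\dots,w_T$ has more than $j$ switches.*

Indeed, let $h$ be the record of the times in $(t',T]$. Every $a_t$ is ordered, and taking a minimum with $\chi_t$ can only decrease the memory. Therefore

$$a_{t''+1}\le a_{t''+2}\le\dots\le a_T\le U_{x_T,v_T}a_T\le U_h0.$$

If there were at most $j$ switches, (8) and (10) would bound all levels in this chain by $b_j<L$. The levels are nonnegative and nondecreasing, and by (12) each alarm raises the level. There would then be at most $b_j$ alarms. This proves (∗).

*Step 6. Counting the errors.* Put $p_t^-=\lfloor p_t+0.4\rfloor$ and $p_t^+=\lceil p_t-0.1\rceil$. Then $p_1^\pm=0$ and $p_t^-\le\sigma(p_t)\le p_t^+$. From (14),

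$$p_{t+1}^-\ge p_t^-+\mathbf 1[\lambda(\Delta_t)=1],\qquad p_{t+1}^+\le p_t^++\mathbf 1[t\text{ is an alarm}].\tag{17}$$

If $\|\hat v_t-v_t\|\ge\epsilon-\nu$, then $\Delta_t\ge\delta+3\gamma$ by (15), and so $\lambda(\Delta_t)=1$. The number of such times up to $T$ is therefore at most $p_{T+1}^-$.

An *$i$-reset* is an alarm $t$ with $iL-1.9<p_t<iL-0.6$. Since $p_t\ge-0.4$, only $i\ge1$ can occur. We have $\chi_t=1$ unless $t$ is a reset. A reset may erase the memory only partly, and there may be many $i$-resets. We need three facts about them.

(a) *Resets occur in nondecreasing order of $i$.* At an $i$-reset we have $p_t^-=\lfloor p_t+0.4\rfloor\in\{iL-2,iL-1\}$. The assertion follows because $p_t^-$ is nondecreasing and $L\ge2$. In particular, $p_t^-\ge(i-1)L$ at an $i$-reset.

(b) *At an $i$-reset, $p_t^+\ge iL-1$ and $p_{t+1}^+\le iL$.* The first inequality follows from $p_t>iL-1.9$. For the second, $\sigma(p_t)\le iL-1$, so $p_{t+1}\le iL+0.1$.

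(c) *If $i\ge1$ and $p_{T+1}^-\ge iL$, then some $i$-reset $t\le T$ has $a_{t+1}=0$.* Take the first $t\ge1$ with $p_{t+1}>iL-0.9$. Then $p_t\le iL-0.9$ and $\sigma(p_t)\le iL-1$. By (14), $\lambda(\Delta_t)>0$, and hence $\beta(\Delta_t)=1$. Also by (14), $\sigma(p_t)>iL-2$, so $p_t>iL-1.6$ and $\alpha(p_t)=1$. Thus $\chi_t=0$.

Now let the run have at most $k(r+1)+j$ switches, where $j\le r$. Suppose, for a contradiction, that $p_{T+1}^->kL+b_j$ for some $T$. We consider only resets up to time $T$.

For $1\le i\le k$, let $t_i'$ be an $i$-reset given by (c), and let $t_i''$ be the last $i$-reset. Put $t_0'=t_0''=0$. For $0\le i\le k$ we then have

$$a_{t_i'+1}=0,\qquad p^+_{t_i''+1}\le iL.\tag{18}$$

Suppose that $i\le k$ and that an $(i+1)$-reset occurs, as it does whenever $i<k$. Let $t_{i+1}$ be the first one. By (a), $t_i''<t_{i+1}$, and no reset lies strictly between these times. By (b), (17) and (18), at least $L-1$ alarms lie strictly between them, and $t_{i+1}$ is one more alarm. Since $L>b_r$, fact (∗) gives at least $r+1$ switches within $(t_i',t_{i+1}]$. These intervals are disjoint, because $t_{i+1}\le t_{i+1}'$ for $i<k$.

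It follows that there are at least $k(r+1)$ switches up to time $t_k'$. It also follows that no $(k+1)$-reset occurs, since the run would otherwise have at least $(k+1)(r+1)$ switches. By (a) and (c), no reset of higher index occurs either. So $(t_k'',T]$ contains no reset.

Finally, $p_{T+1}^+\ge p_{T+1}^->kL+b_j$. By (17) and (18), $(t_k'',T]$ contains more than $b_j$ alarms. Fact (∗) gives more than $j$ further switches within $(t_k',T]$, which is a contradiction.

Hence $p_{T+1}^-\le kL+b_j$ for all $T$. This proves (5), including the statement about disturbances, and (4) is the case $k=0$. □

The construction has a simple interpretation. The memory records how well each of finitely many reference operators explains the recent data, for each number of switches up to $r$. The gate reads this record in place of the missing selector. Every error raises the level of the record, and the record is erased only after the data have shown that more than $r$ switches took place. The network need not identify the operator, which may be impossible when the inputs are uninformative.

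### 2.3 Optimality and Continuous Change

Write $\|G_w-G_{w'}\|=\max_x\|G_w(x)-G_{w'}(x)\|$. For $H\subseteq W$, let $P(H)$ be the largest number of points of $H$ whose operators are pairwise at least $2\epsilon$ apart. This number is finite by compactness.

**Theorem 2** *Let $g$, $G$ and $\epsilon$ be as in Theorem 1.*

*(i) We have $E_0^*\le\log_2P(W)$, and a single network $\mathcal N$ satisfies, for all $s\ge0$,*

$$(s+1)E_0^*\le E_s^*\le E_s(\mathcal N)\le(s+1)E_0^*+s.\tag{19}$$

*(ii) For every $r$ there is a network with $E_r(\mathcal N)=E_r^*$. If $E_0^*\ge1$, it can be chosen to satisfy also*

$$\limsup_{s\to\infty}\frac{E_s(\mathcal N)}{E_s^*}\le1+\frac1{r+1}.$$

*(iii) There is $\nu>0$ such that, on every run, the number of errors up to time $T$ of the network in (i) is at most*

$$E_0^*+\frac{E_0^*+1}{\nu}\sum_{t<T}\|G_{w_{t+1}}-G_{w_t}\|.$$

**Proof.** (i) We adapt the halving rule (see Littlestone 1988). Let $H$ be the closed set of selectors that fit all past data exactly. Given $x$, put

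$$Y'=\big\{v\in Y:\ P(\{w\in H:G_w(x)=v\})>P(H)/2\big\}.$$

Taking limits of separated configurations shows that $Y'$ is compact. Any two of its elements are less than $2\epsilon$ apart, since otherwise their two configurations together would have more than $P(H)$ separated points. Hence the continuous function $\frac12\big(\max_{v\in Y'}v(y)+\min_{v\in Y'}v(y)\big)$ is at distance less than $\epsilon$ from every element of $Y'$. Predict this function, or 0 if $Y'$ is empty. On a run without switches, each error at least halves $P(H)$, while $P(H)\ge1$ throughout. Thus $E_0^*\le\log_2P(W)$.

The last inequality of (19) is (5) with $r=0$ and an optimal $A$. For the first, we can force $E_s^*$ errors of any predictor in finite time with at most $s$ switches. What the predictor does afterwards is again a predictor, so one switch lets us start a new run against it. Therefore

$$E^*_{s+s'+1}\ge E_s^*+E_{s'}^*,\tag{20}$$

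and induction gives $E_s^*\ge(s+1)E_0^*$.

(ii) Apply Theorem 1 to a predictor with $E_r(A)=E_r^*$, which is finite by (i). For $s=k(r+1)+j$ with $0\le j\le r$, (5) gives $E_s(\mathcal N)\le(k+1)(E_r^*+1)$, and (20) gives $E_s^*\ge kE_r^*$. Since $E_r^*\ge r+1$, the bound on the ratio follows.

(iii) Take $\nu$ from Theorem 1. Put $w_1'=w_1$. Keep $w_t'=w_{t-1}'$ if $\|G_{w_t}-G_{w_{t-1}'}\|\le\nu$, and otherwise put $w_t'=w_t$. Up to time $T$, the sequence $w'$ has at most $\nu^{-1}\sum_{t<T}\|G_{w_{t+1}}-G_{w_t}\|$ switches. The samples of $v_t$ are $\nu$-disturbances of those of $v_t'=G_{w_t'}(x_t)$, and an error implies $\|\hat v_t-v_t'\|\ge\epsilon-\nu$. Apply the statement about disturbances in Theorem 1 to the run $(x_t,w_t')$. □

The hypotheses cannot be dropped. If $g$ is a polynomial, every output (2) is a polynomial in $y$ of bounded degree, so universality fails. For the bounded activation functions used by Back and Chen, compactness is exactly the right condition on the family.

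**Corollary 1** *Let $g$ be bounded, continuous and nonpolynomial, and let $\mathcal F$ be a nonempty set of continuous operators from $X$ to $C(K_2)$. Then $\mathcal F$ is relatively compact in the uniform norm if and only if, for every $\epsilon>0$, a single network (2)–(3) makes finitely many errors for each fixed operator in $\mathcal F$ and each input sequence.*

**Proof.** If $\mathcal F$ is relatively compact, take its closure as $W$ in Theorem 2.

Conversely, fix $\epsilon$ and such a network. Since $g$ is bounded, all states lie in a compact set $Q$. The operators defined by (2) with $q\in Q$ form a compact set $\mathcal C$. If some $F\in\mathcal F$ were at distance greater than $\epsilon$ from $\mathcal C$, every state would admit an input that causes an error, and we could force an error at every step. So $\mathcal F$ lies within $\epsilon$ of a compact set for every $\epsilon$. It is therefore totally bounded. □

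### Examples

Consider the second order system $v_t=f_t+\zeta_1v_{t-1}+\zeta_2v_{t-2}$, of the kind used as an illustration by Back & Chen (2002), but with hidden coefficients $w=(\zeta_1,\zeta_2)\in W=[-\frac14,\frac14]^2$. Let $Z$ and $K_2$ be single points, let $V=[-1,1]^3$, and put

$$G_w(u)=u^{(0)}+\zeta_1u^{(1)}+\zeta_2u^{(2)}.$$

A trajectory that starts at rest and has $|f_t|\le\frac12$ is a run with $u_t=(f_t,v_{t-1},v_{t-2})$. For $\epsilon\le\frac14$ the inputs $(0,1,0)$ and $(0,0,1)$ force two errors, so $E_s^*\ge2(s+1)$.

For the reverse inequality, keep a list of past errors whose vectors $(u^{(1)},u^{(2)})$ are linearly independent, and predict with any real coefficients that fit the list. The vector of a new error is nonzero. Append it if it is independent of the list, and otherwise start a new list with it. Each new list requires a further switch, and each list accounts for at most two errors. This one predictor shows that $E_s^*=2(s+1)$ for all $s$. By Theorem 1, for every $r$ and every $\epsilon\le\frac14$ there is a fixed weight network with

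$$2(s+1)\le E_s(\mathcal N)\le2(s+1)+\Big\lfloor\frac{s}{r+1}\Big\rfloor\qquad\text{for all }s.$$

The number of errors does not grow as $\epsilon\to0$.

A second example shows that the upper bound in (19) is sharp. Let $X=W=\{1,2,3\}$ and $\epsilon=\frac12$, and let $G_w(x)$ be 1 if $x=w$ and 0 otherwise. Predicting 0 until a 1 is seen makes at most one error when there are no switches. One error can be forced at the first step, so $E_0^*=1$.

Each switch allows two more errors to be forced. Repeat the input $x=w$ while the prediction is below $\frac12$; every such step is an error. When the prediction is at least $\frac12$, switch to one of the other two selectors, which causes an error. Then present one of those two as the input. Both outputs are still possible, so a second error can be forced. Hence $E_s^*=2s+1$, and the network in (19) is optimal for all $s$ at once.

This example also shows that recurrence is needed. After a long string of inputs equal to 3, a predictor that reads only a bounded window of the past cannot distinguish $G_1$ from $G_2$ when it is given the input 1. Repeating this pattern forces infinitely many errors on one of two runs without switches. No time-delay network, and no in-context model that sees only a bounded window, can therefore satisfy Theorem 2.

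## 3 Conclusions

We have shown that the multiple operator network of Back and Chen does not need to be told which operator is active. With one recurrent layer driving its gate, it approximates any compact family of hidden operators over an infinite horizon. Up to any prescribed number of switches, it matches the worst-case error counts of any deterministic causal rule. Beyond that number, its error count per switch can be brought arbitrarily close to the optimum in the long run.

Like the theorem it extends, this is an existence result. The margin in Step 1 comes from compactness, so we obtain no explicit bound on the size of the network or on the tolerated noise. We also leave open whether one network can satisfy (4) for all $s$ simultaneously in general.

## References

Attias, I., Hanneke, S., Kalavasis, A., Karbasi, A. & Velegkas, G. (2023), 'Optimal learners for realizable regression: PAC learning and online learning', arXiv:2307.03848.

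Back, A. D. & Chen, T. (2002), 'Universal approximation of multiple nonlinear operators by neural networks', *Neural Computation* **14**(11), 2561–2566.

Branicky, M. S. (1995), 'Universal computation and other capabilities of hybrid and continuous dynamical systems', *Theoretical Computer Science* **138**(1), 67–100.

Chen, T. & Chen, H. (1995), 'Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems', *IEEE Trans. Neural Networks* **6**(4), 911–917.

Chiu, S.-T., Nambiar, A., Syed, A., Siegel, J. W. & Braga-Neto, U. (2025), 'In-context multi-operator learning with DeepOSets', arXiv:2512.16074.

Cotter, N. E. & Conwell, P. R. (1990), Fixed-weight networks can learn, *in* 'Proc. International Joint Conference on Neural Networks', Vol. 3, pp. 553–559.

Feldkamp, L., Puskorius, G. & Moore, P. (1997), 'Adaptive behavior from fixed weight networks', *Information Sciences* **98**, 217–235.

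Herbster, M. & Warmuth, M. K. (1998), 'Tracking the best expert', *Machine Learning* **32**(2), 151–178.

Hochreiter, S., Younger, A. S. & Conwell, P. R. (2001), Learning to learn using gradient descent, *in* 'Proc. ICANN 2001', Lecture Notes in Computer Science 2130, Springer, pp. 87–94.

Jin, P., Meng, S. & Lu, L. (2022), 'MIONet: Learning multiple-input operators via tensor product', *SIAM J. Scientific Computing* **44**(6), A3490–A3514.

Leshno, M., Lin, V. Y., Pinkus, A. & Schocken, S. (1993), 'Multilayer feedforward networks with a nonpolynomial activation function can approximate any function', *Neural Networks* **6**(6), 861–867.

Littlestone, N. (1988), 'Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm', *Machine Learning* **2**(4), 285–318.

McShane, E. J. (1934), 'Extension of range of functions', *Bull. Amer. Math. Soc.* **40**(12), 837–842.

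Omlin, C. W. & Giles, C. L. (1996), 'Constructing deterministic finite-state automata in recurrent neural networks', *J. ACM* **43**(6), 937–972.

Tyukin, I. Y., Prokhorov, D. & van Leeuwen, C. (2008), 'Adaptive classification of temporal signals in fixed-weight recurrent neural networks: An existence proof', *Neural Computation* **20**(10), 2564–2596.

Weihs, A. & Schaeffer, H. (2026), 'Multiple neural operators achieve near-optimal rates for multi-task learning', arXiv:2605.22724.

Weihs, A., Sun, J., Zhang, Z. & Schaeffer, H. (2025), 'A deep learning framework for multi-operator learning: Architectures and approximation theory', arXiv:2510.25379.

Younger, A., Conwell, P. & Cotter, N. (1999), 'Fixed-weight on-line learning', *IEEE Trans. Neural Networks* **10**(2), 272–283.
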